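\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
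\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\Pm}{\boldsymbol{\Pi}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\Var}{Var}

\title{Volume-preserving Hadamard sketches for determinant estimation and column subset sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether a fast random sketch can preserve the volume $V(\bM)=\sqrt{\det(\bM^T\bM)}$ of a matrix $\bM\in\R^{m\times n}$. Sketching is known to preserve the ratio of the volumes of two matrices that differ in one column, while the volumes themselves can shrink exponentially. We show that if one random permutation is inserted in the subsampled randomized Hadamard transform, then $O(n/\epsilon^2)$ rows make the shrinkage equal to an explicit constant, up to relative error $\epsilon$ with constant probability. The variance is asymptotically the smallest possible for any oblivious sketch, including its leading constant. Without the permutation, order $n^{3/2}$ rows are necessary, and a sparse sign embedding with $s$ nonzeros per column needs order $n^2/s^2$ rows to have bounded variance. The result gives an estimate of $\det(\bM^T\bM)$ to relative error $\epsilon$ in $O(mn\log m+n^3/\epsilon^2)$ flops. It also reduces approximate volume sampling of $k$ columns of any matrix to a fast sketch with $O(k/\epsilon^2)$ rows.
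\end{abstract}

\section{Introduction}
Volumes of sets of columns govern strong rank-revealing factorizations, column subset selection and determinantal sampling. For a matrix $\bM\in\R^{m\times n}$ with $m\ge n$, the volume is
\[
V(\bM)=\sqrt{\det(\bM^T\bM)}=\prod_{i=1}^n\sigma_i(\bM),
\]
and a QR factorization computes it in $O(mn^2)$ flops. One would like to read it from a sketch $\bM^{sk}=\Om\bM$, where $\Om\in\R^{d\times m}$ is random and $d\ll m$.

Grigori and Xue \cite{GX} show that an $\epsilon$-embedding preserves the \emph{ratio} of the volumes of two matrices that differ in one column, and they base a randomized strong rank-revealing QR factorization on this fact. They also observe that the volume itself is not preserved: in their experiment with the subsampled randomized Hadamard transform (SRHT), it decays rapidly as $n$ grows. We ask how much of this loss is predictable. Can a fast sketch with $O(n)$ rows preserve the volume of every matrix, once a known constant is divided out?

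The embedding property does not answer this question. It only places $V(\Om\bM)^2/V(\bM)^2$ between $(1-\epsilon)^n$ and $(1+\epsilon)^n$. By this route, even an embedding of optimal dimension, such as the rerandomized SRHT \cite{Yang}, needs order $n^3$ rows for constant relative error. Gaussian sketches are better understood \cite{MZ,CLZ}. For them the ratio is a product of independent rescaled $\chi^2$ variables, with relative variance about $2n/d$. However, forming a Gaussian sketch costs at least as much as factorizing $\bM$. Fast trace estimators control $\log\det$ up to an additive error of order $\epsilon n$ \cite{BDKKZ}, which is again an exponential factor in the volume.

The closest earlier result is due to Durfee, Peebles, Peng and Rao \cite{DPPR}, who build on Janson's count of the spanning trees of a random graph \cite{Janson}. They show that sampling order $n^{3/2}$ rows of a weighted incidence matrix by leverage scores preserves its volume after a correction, and that about this many samples are needed for the complete graph. We know of no earlier fast oblivious sketch that has been shown to go below $n^{3/2}$ rows.

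In this paper we consider the \emph{permuted SRHT}
\begin{equation}\label{eq:sketch}
\Om=\sqrt{m/d}\;\bP\bH\Pm\bD .
\end{equation}
Here $\bD$ applies random signs, $\Pm$ is a random permutation, $\bH$ is a normalized Hadamard matrix, and $\bP$ samples $d$ rows without replacement. Transforms of this form are in common use \cite[Section 9]{MT}; see \cite{Chiclana} for recent norm-preservation results based on random permutations. Put
\begin{equation}\label{eq:ctheta}
c=\prod_{i=0}^{n-1}\frac{1-i/d}{1-i/m},\qquad \theta=\frac{n(m-d)}{d(m-n)}\le\frac nd .
\end{equation}
We prove that, for every $\bM$ of rank $n$ and every $d>14n$,
\begin{equation}\label{eq:intro}
\E\,\frac{V(\Om\bM)^2}{c\,V(\bM)^2}=1,\qquad
\Var\frac{V(\Om\bM)^2}{c\,V(\bM)^2}\le 2\theta+\frac{196\,\theta^2}{1-14\theta}.
\end{equation}
Thus $d=O(n/\epsilon^2)$ rows give relative error $\epsilon$, with no logarithmic factor, although $c$ can be exponentially small in $n$. A bound of the same order holds for any orthogonal $\bH$ with entries $O(m^{-1/2})$ (Theorem \ref{th:main}).

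No oblivious sketch has worst-case variance below $2\theta(1-O(n/d))$, so \eqref{eq:intro} is optimal, including the constant $2$ (Theorem \ref{th:lower}). The two standard fast sketches fall short by a power of $n$. The SRHT without $\Pm$ needs order $n^{3/2}/\epsilon$ rows (Theorem \ref{th:srht}). A sparse sign embedding with $O(n)$ rows needs order $\sqrt n$ nonzeros per column to have bounded variance (Theorem \ref{th:sparse}).

The mean in \eqref{eq:intro} is a routine consequence of the Cauchy--Binet formula, and the difficulty lies in the variance. As in \cite{Janson,DPPR}, we express it through the overlap of two independent volume samples of rows. Those works bound the overlap probabilities one by one, which loses a factor $\exp(O(n^3/d^2))$. We instead diagonalize the effect of $\bH\Pm\bD$ on the law of the overlap. The eigenfunctions are given by Hahn polynomials, and the flatness of $\bH$ bounds the eigenvalues. This is a second-moment counterpart of the fact that signed permutations reproduce Haar averages of characteristic polynomials \cite{MSS}. Second moments under Haar unitary conjugation are studied in \cite{GP}.

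The bound has two direct applications. It gives a one-pass estimate of $\det(\bM^T\bM)$ to relative error $\epsilon$ in $O(mn\log m+n^3/\epsilon^2)$ flops. It also shows that volume sampling of $k$ out of $N$ columns can be carried out on a fast sketch with $O(k/\epsilon^2)$ rows, with error $\epsilon$ in total variation. Deshpande and Rademacher \cite{DR} use a dense Gaussian sketch with $O(k^2\epsilon^{-2}\log N)$ rows for this task, and obtain a stronger, multiplicative guarantee.

Section \ref{sec:pre} recalls volume sampling, Hahn polynomials and uniform row sampling. Section \ref{sec:overlap} determines how a signed permutation followed by an orthogonal transform changes the overlap. Section \ref{sec:main} states the algorithms and proves their guarantees. Section \ref{sec:other} compares the permuted SRHT with other sketches.

\section{Preliminaries}\label{sec:pre}
This section fixes the notation, collects the known facts that we use, and expresses the variance of a sampled volume in terms of Hahn polynomials. Throughout, $2n\le m$ and $n\le d\le m$.

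\subsection{Notations}
We write $[m]=\{1,\dots,m\}$, and $(a)_j=a(a-1)\cdots(a-j+1)$ is the \emph{falling} factorial. The submatrices $\bM_S$, $\bM_{:,J}$ and $\bK_{I,I}$ consist of the rows in $S$, of the columns in $J$, and of the rows and columns in $I$. The set of $m\times n$ matrices with orthonormal columns is $\cU_n$, and $\bE_n\in\cU_n$ consists of the first $n$ columns of the identity. If $\bM=\bU\bR$ is a thin QR factorization, then $V(\Om\bM)=V(\Om\bU)V(\bM)$. It therefore suffices to study matrices in $\cU_n$. In cost estimates, $\nnz(\bM)$ is the number of nonzero entries, and we assume $\nnz(\bM)\ge m$.

\subsection{Volume sampling and Hahn polynomials}
Let $\bU\in\cU_n$ and $\bK=\bU\bU^T$. By the Cauchy--Binet formula, the numbers $\det(\bU_S)^2$ form a probability distribution on the $n$-subsets $S$ of $[m]$. It satisfies $\PP(I\subset S)=\det\bK_{I,I}$ \cite{Lyons}. Draw $S$ and $T$ independently from this distribution and set
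\[
Z=|S\setminus T|=n-|S\cap T| .
\]
We write $\E_{\bU}$ for the expectation over $S,T$, and $p_z(\bU)$ for the probability that $Z=z$. We also use
\[
F_j(\bU)=\sum_{|I|=j}(\det\bK_{I,I})^2=\E_{\bU}\binom{n-Z}{j}.
\]
Let $\cF_n$ be the space of functions on $\cU_n$ of the form $\bU\mapsto\E_{\bU}\,q(Z)$. It is spanned by $p_0,\dots,p_n$, and also by $F_0,\dots,F_n$.

For $a\in\{0,1,2\}$ and $0\le j\le n$, define
\begin{equation}\label{eq:hahn}
h_j^{(a)}(z)=\sum_{i=0}^j(-1)^i\binom ji\frac{(m+1+a-j)_i\,(z)_i}{(n)_i\,(m-n)_i},
\qquad
\nu_j^{(a)}=\binom{m+a}{j}-\binom{m+a}{j-1}.
\end{equation}
The function $h_j^{(a)}$ is the Hahn polynomial $Q_j(z;n-m-1,-n-1-a,n)$. For $a=2$, its difference equation \cite[Section 9.5]{KLS} is $\mathcal Gh_j^{(2)}=-j(m+3-j)\,h_j^{(2)}$, where
\begin{equation}\label{eq:G}
\mathcal Gq(z)=(n-z)(m-n-z)\big(q(z+1)-q(z)\big)-z(z+2)\big(q(z)-q(z-1)\big).
\end{equation}
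For $a=0$, these polynomials describe the Johnson scheme.

\begin{theorem}[see \cite{Delsarte,Filmus}]\label{th:johnson}
The space of functions on the $n$-subsets of $[m]$ is an orthogonal sum $\mathcal E_0\oplus\dots\oplus\mathcal E_n$. Every matrix whose $(S,T)$ entry depends only on $|S\setminus T|$ acts as a scalar on each $\mathcal E_j$. The orthogonal projector onto $\mathcal E_j$ has entries $\nu_j^{(0)}h_j^{(0)}(|S\setminus T|)/\binom mn$, and $\mathcal E_j$ contains
\[
\chi_j(S)=\prod_{i=1}^j\big(1_{2i-1\in S}-1_{2i\in S}\big).
\]
\end{theorem}

The three families are linked by a contiguous relation, whose consequences we record.

\begin{lemma}\label{lem:contig}
For $a\in\{0,1\}$ and integers $0\le j,z\le n$,
\begin{equation}\label{eq:telescope}
\binom{m+a+1}{j}h_j^{(a)}=\sum_{i=0}^j\nu_i^{(a+1)}h_i^{(a+1)},
\qquad
|h_j^{(2)}(z)|\le\frac{(m+2)(m+3)}{(m+2-2j)(m+3-2j)}.
\end{equation}
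\end{lemma}
\begin{proof}
Comparing the coefficients of $(z)_i$ in \eqref{eq:hahn} gives
\begin{equation}\label{eq:contig}
(m+a+2-2j)\,h_j^{(a+1)}=(m+a+2-j)\,h_j^{(a)}-j\,h_{j-1}^{(a)}.
\end{equation}
After multiplication by $\binom{m+a+1}{j}/(m+a+2-j)$, this reads
\[
\nu_j^{(a+1)}h_j^{(a+1)}=\binom{m+a+1}{j}h_j^{(a)}-\binom{m+a+1}{j-1}h_{j-1}^{(a)},
\]
and summing gives the first claim. The projectors in Theorem \ref{th:johnson} are positive semidefinite with constant diagonal, so $|h_j^{(0)}(z)|\le h_j^{(0)}(0)=1$. Applying \eqref{eq:contig} twice gives the second claim.
\end{proof}

\subsection{Random sketching}
\begin{definition}\label{def:vol}
A random matrix $\Om\in\R^{d\times m}$ preserves $n$-volumes with bias $c>0$ and variance $v$ if, for every $\bM\in\R^{m\times n}$,
\[
\E\,V(\Om\bM)^2=c\,V(\bM)^2,\qquad \E\,V(\Om\bM)^4\le(1+v)\,c^2\,V(\bM)^4 .
\]
\end{definition}
For such a matrix, Chebyshev's inequality gives
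\begin{equation}\label{eq:cheb}
\PP\big(|c^{-1}V(\Om\bM)^2-V(\bM)^2|>\epsilon\,V(\bM)^2\big)\le v/\epsilon^2 .
\end{equation}
When two independent sketches are composed, their biases multiply, and so do their factors $1+v$.

In \eqref{eq:sketch}, the matrices $\bP,\Pm,\bD$ are independent and uniformly distributed. In particular, $\Sg=\Pm\bD$ is a uniformly random signed permutation. From now on, $\bH$ is any real orthogonal matrix, and
\[
\mu=m\max_{a,b}H_{ab}^2\ge1 .
\]
A Hadamard matrix has $\mu=1$, and the discrete cosine transform has $\mu\le2$. The next lemma accounts for the randomness of $\bP$. Its proof is the classical computation of the spectrum of an up-down walk.

\begin{lemma}[Uniform row sampling]\label{lem:sampling}
Fix $\bW\in\cU_n$ and let $X=V(\sqrt{m/d}\,\bP\bW)^2/c$, with $c$ and $\theta$ as in \eqref{eq:ctheta}. Then $\E X=1$ and
\[
\E X^2=\sum_{j=0}^n\theta_j\,\nu_j^{(0)}\,\E_{\bW}h_j^{(0)}(Z),
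\qquad\text{where}\quad
\theta_j=\frac{(n)_j\,(m-d)_j}{(d)_j\,(m-n)_j}\in[0,\theta^j].
\]
\end{lemma}
\begin{proof}
Let $L$ be the set of sampled rows. A fixed $n$-set is contained in $L$ with probability $\pi=\binom dn/\binom mn$, and $c=(m/d)^n\pi$. The Cauchy--Binet formula gives $X=\pi^{-1}\sum_{S\subset L}\det(\bW_S)^2$. Hence $\E X=1$ and $\E X^2=\E_{\bW}\psi(Z)$, where $\psi(|S\setminus T|)=\pi^{-2}\,\PP(S\cup T\subset L)$.

The matrix with entries $\psi(|S\setminus T|)/\binom mn$ is the transition matrix of the following step: enlarge $S$ to a uniformly random $d$-set $L$, then choose a uniformly random $n$-subset $T$ of $L$. For this step,
\[
\E[\chi_j(T)\mid L]=\frac{(n)_j}{(d)_j}\chi_j(L),\qquad
\E[\chi_j(L)\mid S]=\frac{(m-d)_j}{(m-n)_j}\chi_j(S).
\]
Indeed, both sides vanish by symmetry unless the given set contains exactly one element of each pair $\{2i-1,2i\}$, $i\le j$. In that case the fractions are the probabilities that these $j$ elements are kept, and that their $j$ partners are not added.

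The eigenvalue on $\mathcal E_j$ is therefore $\theta_j$, and Theorem \ref{th:johnson} gives $\psi=\sum_j\theta_j\nu_j^{(0)}h_j^{(0)}$. If $j>m-d$, then $\theta_j=0$. Otherwise $\theta_j\le\theta^j$ holds factor by factor.
\end{proof}

\section{Signed permutations, overlaps, and volumes}\label{sec:overlap}
By Lemma \ref{lem:sampling}, we need the law of $Z$ for the random matrix $\bW=\bH\Sg\bU$. We therefore study the operator
\[
(\cT f)(\bU)=\E\,f(\bH\Sg\bU).
\]
We first show that it preserves $\cF_n$. We then find its eigenfunctions, and finally we bound its eigenvalues.

\begin{lemma}\label{lem:invariants}
Let $f(\bU)=\prod_{t=1}^4\det\bU_{S_t}$, where $S_1,\dots,S_4$ are $n$-subsets of $[m]$, and let $z=n-|S_1\cap\dots\cap S_4|$. There is a constant $\kappa$ such that $\E f(\Sg\bU)=\kappa\,p_z(\bU)$ for all $\bU\in\cU_n$. Consequently, $\cT\cF_n\subset\cF_n$.
\end{lemma}
\begin{proof}
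If some index lies in an odd number of the sets $S_t$, then averaging over the signs gives zero. Otherwise the signs have no effect. Let $I$ be the set of indices that lie in all four sets, and $B$ the set of those that lie in exactly two. Then $|I|=n-z$ and $|B|=2z$. Split $B$ into halves $B',B''$ and put
\[
g(\bU)=\det(\bU_{I\cup B'})^2\det(\bU_{I\cup B''})^2 .
\]
Let $\bar f$ and $\bar g$ be the averages of $f$ and $g$ over the permutations of the rows in $B$. We claim that $\bar f$ is a constant multiple of $\bar g$, as polynomials on $\R^{m\times n}$. This is clear if $z=0$, so let $z\ge1$.

Both polynomials are multiplied by $\det(\bG)^4$ when $\bU$ is replaced with $\bU\bG$. By density we may thus assume that $\bU_I=(\bI\ \ \mathbf 0)$. Let $\bx_b\in\R^z$ consist of the last $z$ entries of row $b\in B$. Up to a fixed sign, each minor is now a $z\times z$ determinant of vectors $\bx_b$. So $\bar f$ is symmetric in these $2z$ vectors and is a quadratic form in each of them. It follows that
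\[
\bar f=\Phi\big((\bx_b\bx_b^T)_{b\in B}\big)
\]
for a unique symmetric multilinear form $\Phi$ on symmetric $z\times z$ matrices.

Let $\varphi(\bA)=\Phi(\bA,\dots,\bA)$. Applying a $z\times z$ matrix $\bG$ to every $\bx_b$ multiplies $\bar f$ by $\det(\bG)^4$. Since the matrices $\bx\bx^T$ span the symmetric matrices, $\varphi(\bG\bA\bG^T)=\det(\bG)^4\varphi(\bA)$. Hence $\varphi(\bA)=\varphi(\bI)\det(\bA)^2$ for positive definite $\bA$, and so for all symmetric $\bA$. By polarization, $\Phi$ is $\varphi(\bI)$ times a fixed form. The same argument applies to $\bar g$, for which $\varphi(\bI)$ is positive because it is the mean of $\bar g$ over independent standard Gaussian vectors $\bx_b$. This proves the claim.

Permutations act transitively on the pairs $(S,T)$ with $|S\setminus T|=z$. The average of $\bar g$ over all permutations is therefore a multiple of $p_z$, and the first statement follows. For the second, the Cauchy--Binet formula shows that $p_z(\bH\bU)$ is a linear combination of products of four maximal minors of $\bU$.
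\end{proof}

To diagonalize $\cT$, we use an operator that commutes with it and does not depend on $\bH$. Let $\bG_{ab}(t)$ be the Givens rotation by the angle $t$ in the coordinates $a,b$, and define the Laplacian
\[
(\Delta f)(\bU)=\frac14\sum_{a<b}\frac{d^2}{dt^2}f\big(\bG_{ab}(t)\bU\big)\Big|_{t=0}.
\]
Up to a constant, this is the trace of the quadratic form $\bA\mapsto\frac{d^2}{dt^2}f(e^{t\bA}\bU)|_{t=0}$ on skew-symmetric matrices. Conjugation by an orthogonal matrix $\bQ$ is an isometry of that space. Hence $\Delta$ commutes with $f\mapsto f(\bQ\,\cdot)$, and therefore with $\cT$.

\begin{lemma}\label{lem:laplace}
The functions $\phi_j(\bU)=\E_{\bU}h_j^{(2)}(Z)$, $0\le j\le n$, form a basis of $\cF_n$, and
\[
\Delta\phi_j=-j(m+3-j)\,\phi_j .
\]
In particular, $p_0,\dots,p_n$ and $F_0,\dots,F_n$ are also bases of $\cF_n$.
\end{lemma}
\begin{proof}
Fix $1\le j\le n$ and put $r=n-j+1$. We first show that
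\begin{equation}\label{eq:DF}
\Delta F_j=r(r+2)F_{j-1}-j(m+3-j)F_j .
\end{equation}
The rotation $\bG_{ab}(t)$ does not change $\det\bK_{I,I}$ if $I$ contains both or neither of $a,b$. The other sets come in pairs $J\cup\{a\}$, $J\cup\{b\}$, where $|J|=j-1$ and $a,b\notin J$. If $\det\bK_{J,J}=0$, both terms vanish for all $t$. Otherwise the Schur complement $\bK'$ of $\bK_{J,J}$ in $\bK$ is an orthogonal projector of order $m-j+1$ and rank $r$. The pair contributes $(\det\bK_{J,J})^2\big((K'_{aa})^2+(K'_{bb})^2\big)$ to $F_j$.

The rotation conjugates $\bK'$, and it turns $(K'_{aa})^2+(K'_{bb})^2$ into
\[
\tfrac12(K'_{aa}+K'_{bb})^2+\tfrac12\big((K'_{aa}-K'_{bb})\cos2t\pm2K'_{ab}\sin2t\big)^2 .
\]
One quarter of the second derivative at $t=0$ is $4(K'_{ab})^2-(K'_{aa}-K'_{bb})^2$. With $s_J=\sum_a(K'_{aa})^2$, the sum of these terms over $a<b$ outside $J$ is
\[
2(r-s_J)-\big((m-j+1)s_J-r^2\big)=r(r+2)-(m+3-j)s_J .
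\]
Since $\sum_J(\det\bK_{J,J})^2s_J=jF_j$, we obtain \eqref{eq:DF}.

Now let $q_j(z)=\binom{n-z}{j}$, so that $jq_j=(r-z)q_{j-1}$. From \eqref{eq:G},
\[
\mathcal Gq_j=\big(z(z+2)-(r-z)(m-n-z)\big)q_{j-1}=r(r+2)\,q_{j-1}-j(m+3-j)\,q_j .
\]
This is the recurrence \eqref{eq:DF}, and both $\Delta$ and $\mathcal G$ annihilate constants. Hence $\Delta\,\E_{\bU}q(Z)=\E_{\bU}\,\mathcal Gq(Z)$ for every polynomial $q$ of degree at most $n$. The Hahn difference equation now gives the formula for $\Delta\phi_j$.

For $\bU=\bE_n$ we have $Z=0$, so $\phi_j(\bE_n)=1$ and $\phi_j\ne0$. The eigenvalues are distinct because $n\le m/2$. The $\phi_j$ are thus $n+1$ independent elements of a space of dimension at most $n+1$.
\end{proof}

\begin{lemma}\label{lem:eigen}
We have $\cT\phi_j=\lambda_j\phi_j$, where $\lambda_0=1$ and
\[
|\lambda_j|\le\binom{j+3}{3}\Big(\frac{\mu j}{m-j}\Big)^j,\qquad 1\le j\le n .
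\]
\end{lemma}
\begin{proof}
The operator $\cT$ preserves $\cF_n$ and commutes with $\Delta$, whose spectrum on $\cF_n$ is simple. So each $\phi_j$ is an eigenfunction of $\cT$. Since $\phi_0=1$, we have $\lambda_0=1$.

We next show that $\lambda_j$ does not depend on $n$. For $f\in\cF_j$ and $\bU\in\cU_n$, let $(\mathcal Rf)(\bU)=\E f(\bU\bQ)$, where $\bQ$ is a uniformly random $n\times j$ matrix with orthonormal columns. For $|I|=i\le j$, write $\bU_I=\bA\bY$, where $\bA$ is square and $\bY$ has orthonormal rows. Then
\[
\det(\bU_I\bQ\bQ^T\bU_I^T)=\det(\bK_{I,I})\det(\bY\bQ\bQ^T\bY^T),
\]
and the law of the last factor does not depend on $\bY$. Thus $\mathcal R$ maps $F_i\in\cF_j$ to a positive multiple of $F_i\in\cF_n$, and so it is an injection of $\cF_j$ into $\cF_n$. It commutes with $\Delta$ and $\cT$, because these act on $\bU$ from the left. It therefore maps $\phi_j\in\cF_j$ to a nonzero multiple of $\phi_j\in\cF_n$, and the two eigenvalues of $\cT$ agree.

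We may now take $n=j$. Evaluating at $\bE_j$ gives $\lambda_j=\E\,\phi_j(\bW)$, where $\bW=\bH\Sg\bE_j$. For $n=j$, the Chu--Vandermonde identity reduces \eqref{eq:hahn} to
\[
h_j^{(2)}(z)=\sum_{i=0}^z(-1)^i\binom zi\frac{(m+3-j)_i}{(m-j)_i}
=\frac{(-3)_z}{(m-j)_z}=\frac{(-1)^z\,(z+2)!}{2\,(m-j)_z}.
\]
Up to signs, $\bW$ consists of $j$ columns of $\bH$, so the diagonal entries of $\bK=\bW\bW^T$ are at most $\mu j/m$. By Hadamard's inequality,
\[
p_z(\bW)\le F_{j-z}(\bW)\le\Big(\frac{\mu j}m\Big)^{j-z}\sum_{|I|=j-z}\det\bK_{I,I}
=\Big(\frac{\mu j}m\Big)^{j-z}\binom jz .
\]
Combining the last two displays,
\[
|\lambda_j|\le\sum_{z=0}^j\binom{z+2}{2}\Big(\frac{\mu j}m\Big)^{j-z}\frac{(j)_z}{(m-j)_z}
\le\binom{j+3}{3}\Big(\frac{\mu j}{m-j}\Big)^j .\qedhere
\]
\end{proof}

The decay of $\lambda_j$ is just enough to cancel the multiplicities $\nu_j^{(a)}$, which are roughly $(m/j)^j$. This gives the main estimate of the section, a bound that does not depend on $m$, $n$ or $\bU$.

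\begin{lemma}\label{lem:key}
Let $m\ge14n$, $\bU\in\cU_n$ and $\bW=\bH\Sg\bU$. Put $w_j^{(a)}=\nu_j^{(a)}\,\big|\E\,\E_{\bW}h_j^{(a)}(Z)\big|$, where the outer expectation is over $\Sg$. Then
\[
w_j^{(0)}\le(14\mu)^j,\qquad 0\le j\le n .
\]
If $\mu=1$, then also $w_1^{(0)}\le2$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:eigen}, $w_j^{(2)}=\nu_j^{(2)}|\lambda_j\phi_j(\bU)|$. For $1\le j\le n\le m/14$, we have
\[
|\phi_j(\bU)|\le\Big(\frac76\Big)^2,\qquad
\nu_j^{(2)}\le\frac{(m+2)_j}{j!}\le\Big(\frac87\Big)^2\frac{m^j}{j!},\qquad
\frac m{m-j}\le\frac{14}{13},\qquad
\frac{j^j}{j!}\le e^{j-1},
\]
where the first bound comes from \eqref{eq:telescope}. Therefore
\[
w_j^{(2)}\le\frac{16}{9e}\binom{j+3}{3}\Big(\frac{14e\mu}{13}\Big)^j\le\binom{j+3}{3}(3\mu)^j .
\]
The last expression is the coefficient of $x^j$ in $(1-3\mu x)^{-4}$, and it also bounds $w_0^{(2)}=1$.

Since $0\le\nu_j^{(a)}\le\binom{m+a+1}{j}$, the identity in \eqref{eq:telescope} gives $w_j^{(a)}\le\sum_{i\le j}w_i^{(a+1)}$ for $a=0,1$. So $w_j^{(0)}$ is at most the coefficient of $x^j$ in $(1-x)^{-2}(1-3\mu x)^{-4}$. This coefficient is the sum of all monomials of degree $j$ in the six numbers $1,1,3\mu,3\mu,3\mu,3\mu$. It is at most $(2+12\mu)^j\le(14\mu)^j$.

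If $\mu=1$, each row of $\bW$ has the form $m^{-1/2}\bx^T\bU$ with $\bx$ a uniformly random sign vector. Hence
\[
m\,\E F_1(\bW)=\E(\bx^T\bU\bU^T\bx)^2=n^2+2\big(n-F_1(\bU)\big).
\]
We have $h_1^{(0)}(z)=1-mz/(n(m-n))$ and $\E_{\bW}Z=n-F_1(\bW)$. Since $n^2/m\le F_1(\bU)\le n$, it follows that
\[
w_1^{(0)}=(m-1)\,\frac{2(n-F_1(\bU))}{n(m-n)}\le2 .\qedhere
\]
\end{proof}

\section{Volume-preserving sketching}\label{sec:main}
We treat two problems. The first is to estimate the volume of a tall matrix. The second is to sample $k$ columns of a general matrix according to their volume.

\subsection{Algorithms}
Algorithm \ref{alg:vol} computes the volume of the sketch and removes the bias. If $m$ is not a power of two, one can pad $\bM$ with zero rows. If the required $d$ exceeds $m$, one uses $\bM$ itself.

\begin{algorithm}[htbp]
\caption{Randomized estimate of the squared volume}\label{alg:vol}
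\begin{algorithmic}[1]
\Require $\bM\in\R^{m\times n}$, sketch dimension $d$.
\Ensure An unbiased estimate of $\det(\bM^T\bM)$.
\State Draw $\Om$ as in \eqref{eq:sketch} and form $\bM^{sk}=\Om\bM$
\State Factorize $\bM^{sk}=\bQ\bR$ by thin QR without pivoting
\State \Return $c^{-1}\prod_{i=1}^nR_{ii}^2$, with $c$ as in \eqref{eq:ctheta}
\end{algorithmic}
\end{algorithm}

Now let $\bM\in\R^{m\times N}$ have rank at least $k$, where $N$ is arbitrary. Column volume sampling draws a $k$-subset $J$ of $[N]$ with probability $q_{\bM}(J)$ proportional to $V(\bM_{:,J})^2$. The selected columns give an expected squared Frobenius error within a factor $k+1$ of the best rank-$k$ error, see \cite{DR}. Algorithm \ref{alg:sample} samples from the sketch instead. No correction is needed, because the bias is the same for every $J$.

\begin{algorithm}[htbp]
\caption{Randomized column volume sampling}\label{alg:sample}
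\begin{algorithmic}[1]
\Require $\bM\in\R^{m\times N}$, number of columns $k$, sketch dimension $d$.
\Ensure A $k$-subset $J$ of $[N]$.
\State Draw $\Om$ as in \eqref{eq:sketch} and form $\bM^{sk}=\Om\bM$
\State \Return a sample from $q_{\bM^{sk}}$ (any fixed distribution if $\operatorname{rank}\bM^{sk}<k$)
\end{algorithmic}
\end{algorithm}

Applying $\Om$ costs $O(m\log m)$ flops per column, so Algorithm \ref{alg:vol} costs $O(mn\log m+dn^2)$ flops. The sampling step of Algorithm \ref{alg:sample} takes an SVD of $\bM^{sk}$ and $k$ steps of randomly pivoted QR on a $k\times N$ matrix of singular vectors \cite{KT,DM}. That algorithm therefore costs $O(mN\log m+Nd^2)$ flops.

\subsection{Volume-preserving properties}
\begin{theorem}\label{th:main}
Let $\bH\in\R^{m\times m}$ be orthogonal with $\mu=m\max_{a,b}H_{ab}^2$, and let $14\mu n<d\le m$. Then $\Om=\sqrt{m/d}\,\bP\bH\Pm\bD$ preserves $n$-volumes with the bias $c$ in \eqref{eq:ctheta} and with variance
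\[
v=\frac{14\mu\theta}{1-14\mu\theta}\le\frac{14\mu n}{d-14\mu n}.
\]
If $\mu=1$, one can take $v=2\theta+196\,\theta^2/(1-14\theta)$.
\end{theorem}
\begin{proof}
Fix $\bU\in\cU_n$ and let $X=V(\Om\bU)^2/c$. Apply Lemma \ref{lem:sampling} to $\bW=\bH\Sg\bU$ for fixed $\Sg$, and then average over $\Sg$. This gives $\E X=1$. The term $j=0$ of the second moment equals $1$, so Lemma \ref{lem:key} yields
\[
\Var X\le\sum_{j=1}^n\theta^jw_j^{(0)}\le\sum_{j\ge1}(14\mu\theta)^j .
\]
If $\mu=1$, the term $j=1$ can be replaced with $2\theta$.
\end{proof}

By \eqref{eq:cheb}, any $d\ge14\mu n\,(1+\epsilon^{-2}\delta^{-1})$ gives relative error $\epsilon$ with probability at least $1-\delta$. The bias cancels in ratios. The sketch therefore preserves the ratio of the volumes of any two fixed $m\times n$ matrices of full rank, even if they have no column in common.

\begin{corollary}\label{cor:det}
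For $0<\epsilon\le1/2$, one can estimate $\det(\bM^T\bM)$ to relative error $\epsilon$, with probability at least $3/4$ and one pass over $\bM$, in
\[
O\big(mn\log m+n^3\epsilon^{-2}\big)\quad\text{or}\quad O\big(\nnz(\bM)+n^3\epsilon^{-2}\log(n/\epsilon)\big)
\]
flops. The median of $O(\log(1/\delta))$ independent runs fails with probability at most $\delta$.
\end{corollary}
\begin{proof}
The first bound is the cost of Algorithm \ref{alg:vol} with $d=O(n/\epsilon^2)$. For the second, first apply a sparse sign embedding with one nonzero per column and $O(n^2/\epsilon^2)$ rows, unless $m$ is already that small. Theorem \ref{th:sparse} below shows that its variance can be made at most $\epsilon^2/10$, and Theorem \ref{th:main} shows the same for the second stage. The composition has variance at most $\epsilon^2/4$. Divide by the product of the two biases and use \eqref{eq:cheb}. The statement on the median is a Chernoff bound.
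\end{proof}

For general matrices, no union bound over the $\binom Nk$ subsets is needed. The passage from a variance bound to total variation is similar to \cite[Lemma 3.7]{DPPR}.

\begin{theorem}\label{th:tv}
Let $\bM\in\R^{m\times N}$ have rank at least $k$, and let $\Om$ preserve $k$-volumes with variance $v$. Then
\[
\E\,d_{TV}(q_{\Om\bM},q_{\bM})\le\sqrt v .
\]
In particular, if $d\ge14\mu k(1+\epsilon^{-2})$, the output distribution of Algorithm \ref{alg:sample} is within $\epsilon$ of $q_{\bM}$ in total variation.
\end{theorem}
\begin{proof}
Let $c$ be the bias of $\Om$. A set with zero volume in $\bM$ has zero volume in $\Om\bM$. For the other sets, let
\[
X_J=\frac{V(\Om\bM_{:,J})^2}{c\,V(\bM_{:,J})^2},\qquad \bar X=\sum_Jq_{\bM}(J)X_J .
\]
If $\bar X>0$, then $q_{\Om\bM}(J)=q_{\bM}(J)X_J/\bar X$, and the triangle inequality gives
\[
d_{TV}(q_{\Om\bM},q_{\bM})\le\frac12|1-\bar X|+\frac12\sum_Jq_{\bM}(J)|X_J-1|\le\sum_Jq_{\bM}(J)|X_J-1| .
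\]
If $\bar X=0$, the last sum equals $1$ and the bound still holds. Finally, $\E|X_J-1|\le\sqrt v$ for each $J$.
\end{proof}

For fixed $\epsilon$, the cost is $O(mN\log m+Nk^2)$. With the two-stage sketch of Corollary \ref{cor:det}, it is $O(\nnz(\bM)+Nk^2\log(2k))$.

\section{Comparison with other sketches}\label{sec:other}
We now show that Theorem \ref{th:main} is optimal, and that it fails for the two standard fast sketches. Table \ref{tab} summarizes the comparison.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|l|l|}
\hline
Sketch & Cost of $\Om\bM$ & Rows for small constant variance\\\hline
Gaussian & $O(mnd)$ & $\Theta(n)$ (classical)\\
SRHT & $O(mn\log m)$ & $\Omega(n^{3/2})$ (Theorem \ref{th:srht})\\
Sparse, $s$ nonzeros per column & $O(s\nnz(\bM))$ & $\Theta(n+n^2/s^2)$ (Theorem \ref{th:sparse})\\
Permuted SRHT & $O(mn\log m)$ & $\Theta(n)$ (Theorems \ref{th:main} and \ref{th:lower})\\\hline
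\end{tabular}
\caption{Preservation of $n$-volumes when $m$ is large and $s\le n$.}\label{tab}
\end{table}

We begin with a bound that applies to every oblivious sketch.

\begin{theorem}\label{th:lower}
Let $\Om$ be any random $d\times m$ matrix, with $n\le d\le m-2$.
\begin{enumerate}
\item[(a)] If $\Om$ preserves $n$-volumes with variance $v$, then $v\ge\dfrac{2n(m-d)}{d(m+2)}=2\theta\,\dfrac{m-n}{m+2}$.
\item[(b)] If $d\le m/2$, then for all $c>0$ and $0<\epsilon\le1/2$ there is $\bU\in\cU_n$ such that
\[
\PP\big(|V(\Om\bU)^2/c-1|\le\epsilon\big)\le3\epsilon\sqrt{d/n}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to prove both bounds on average over a uniformly random $\bU\in\cU_n$ that is independent of $\Om$. Write $\Om=\bA\bY$, where $\bY\in\R^{d\times m}$ has orthonormal rows. Let $\bY\bU=\bQ\bR$ be the thin QR factorization with positive diagonal. By orthogonal invariance, $B=\det(\bR)^2$ is independent of $(\Om,\bQ)$, and
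\[
V(\Om\bU)^2=V(\bA\bQ)^2B .
\]
The variable $B$ has Wilks' distribution \cite[Section 8.4]{Anderson}: it is a product of independent variables $B_i\sim\operatorname{Beta}(\alpha_i,\beta)$, where $\alpha_i=(d-i)/2$, $\beta=(m-d)/2$ and $0\le i<n$. Hence
\[
1+v\ge\frac{\E B^2}{(\E B)^2}=\prod_{i=0}^{n-1}\Big(1+\frac{2(m-d)}{(d-i)(m+2-i)}\Big)\ge1+\frac{2n(m-d)}{d(m+2)},
\]
which is (a).

For (b), the density of $\log B_i$ is proportional to $e^{\alpha_iy}(1-e^y)^{\beta-1}$ on $y<0$. It is log-concave because $\beta\ge1$. Moreover,
\[
\Var\log B_i=\sum_{l\ge0}\Big(\frac1{(\alpha_i+l)^2}-\frac1{(\alpha_i+\beta+l)^2}\Big)\ge\frac1{\alpha_i}-\frac1{\alpha_i+\beta}\ge\frac2d-\frac2m\ge\frac1d .
\]
So $\log B$ has a log-concave density and variance at least $n/d$. A log-concave density with variance $\sigma^2$ is at most $1/\sigma$ \cite[Lemma 5.5]{LV}. Given $(\Om,\bQ)$, the event in (b) confines $\log B$ to an interval of length $\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon$, which proves (b).
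\end{proof}

We next remove the permutation. The hard input is $\bE_n$, a variant of the coupon-collector example in \cite{Tropp}. Any nonsingular matrix padded with zero rows has this range, including the padded Kahan matrices of \cite{GX}.

\begin{theorem}\label{th:srht}
Let $m$ and $n\ge4$ be powers of two, let $n\le d\le m/8$, and let $\bH$ be the normalized Sylvester--Hadamard matrix. Let $\Om=\sqrt{m/d}\,\bP\bH\bD$, where $\bP$ samples with or without replacement. There is an absolute constant $C$ such that, for all $c>0$ and $0<\epsilon\le1/2$,
\[
\PP\big(|V(\Om\bE_n)^2/c-1|\le\epsilon\big)\le C\Big(\frac{\epsilon d}{n^{3/2}}+\frac1{\sqrt n}\Big).
\]
\end{theorem}
\begin{proof}
The rows of $\bH\bD\bE_n$ are $n$ orthogonal vectors of squared norm $n/m$, each repeated $m/n$ times. If the $a$-th vector is sampled $N_a$ times, then $V(\Om\bE_n)^2=\prod_a(nN_a/d)$.

Condition on the totals $t_a=N_{2a-1}+N_{2a}$, $1\le a\le n/2$. We may assume that all $t_a\ge2$, since otherwise the volume is zero. The variables $Y_a=(N_{2a-1}-N_{2a})^2$ are conditionally independent, and
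\[
\log V(\Om\bE_n)^2=\text{const}+\sum_ag_a(Y_a),\qquad g_a(y)=\log(1-y/t_a^2).
\]
We have $|g_a(y)-g_a(y')|\ge|y-y'|/t_a^2$. The value $Y_a=t_a^2$ gives zero volume. We redefine $g_a(t_a^2)$ as a finite number, negative enough to keep this inequality on the support of $Y_a$. This can only increase the probability to be bounded.

At least $n/4$ pairs have $t_a\le4d/n$. Fix one of them and drop the index. Then $Y$ is the square of a sum of $t$ signs drawn from a balanced population of size $b=2m/n\ge4t$. Without replacement, products of two and of four distinct draws have means $-1/(b-1)$ and $3/((b-1)(b-3))$. Expanding gives
\[
\Var Y=2t(t-1)\,\frac{b(b-t)(b-t-1)}{(b-1)^2(b-3)}\ge\frac{t^2}3 .
\]
With replacement, $\Var Y=2t(t-1)\ge t^2$. In both cases $\E Y^4\le105\,t^4$, because sampling without replacement does not increase the mean of a convex function of the sum \cite[Theorem 4]{Hoeffding}.

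Let $Y'$ be an independent copy of $Y$. The Paley--Zygmund inequality for $(Y-Y')^2$ gives $\PP(|Y-Y'|>t/2)\ge c_0$, with an absolute constant $c_0>0$. Write $Q(\xi,\ell)$ for the largest probability that $\xi$ lies in a closed interval of length $\ell$. For $\ell=n/(8d)\le1/(2t)$, we obtain $Q(g(Y),\ell)\le\sqrt{1-c_0}$.

The Kolmogorov--Rogozin inequality \cite{Esseen} states that independent variables $\xi_a$ satisfy
\[
Q\Big(\sum_a\xi_a,\ell'\Big)\le C'\Big(1+\frac{\ell'}{\ell}\Big)\Big(\sum_a\big(1-Q(\xi_a,\ell)\big)\Big)^{-1/2}
\]
with an absolute constant $C'$. Taking $\xi_a=g_a(Y_a)$ and $\ell'=3\epsilon$ completes the proof.
\end{proof}

Finally, we consider sparse sign embeddings. Their columns are independent, and each has $s$ entries $\pm1/\sqrt s$, with independent signs, in a uniformly random set of positions. Fourth moments of determinants with i.i.d.\ entries are classical \cite{Dembo}. Lemma \ref{lem:invariants} lets us carry such a computation from $\bE_n$ to an arbitrary input.

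\begin{theorem}\label{th:sparse}
Let $\Om\in\R^{d\times m}$ be a sparse sign embedding with $1\le s\le d/3$, and put $\tau=\frac{d+2-3s}{s(d-1)}$. Then $\Om$ preserves $n$-volumes with bias $(d)_n/d^n$, and the smallest admissible variance $v$ satisfies
\[
\frac{n(n-1)\tau^2}{2(d+2)}\le\log(1+v)\le\frac{4n+n(n-1)\tau^2}{2(d-n+1)} .
\]
Here $\tau\le1/s$, and $\tau\ge1/(2s)$ if $s\le d/6$.
\end{theorem}
\begin{proof}
Let $\bG\in\R^{d\times m}$ have independent $N(0,1/d)$ entries. For $\bU\in\cU_l$, the variable $d^lV(\bG\bU)^2$ is a product of independent $\chi^2$ variables with $d,\dots,d-l+1$ degrees of freedom. Thus
\[
\E V(\bG\bU)^2=(d)_l/d^l,\qquad \E V(\bG\bU)^4=\gamma_l:=(d)_l(d+2)_l/d^{2l}.
\]
For $\bU\in\cU_n$, the Cauchy--Binet formula gives
\[
V(\Om\bU)^2=\sum_{S_1,S_2}\det\bU_{S_1}\det\bU_{S_2}\det(\Om_{:,S_1}^T\Om_{:,S_2}).
\]
This has degree at most two in each column of $\Om$. The columns of $\Om$ and $\bG$ are symmetrically distributed and have the same covariance, so the bias is the Gaussian one.

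Now square the sum, and consider the term indexed by $S_1,\dots,S_4$. Its mean vanishes unless every index occurs an even number of times. In that case let $I=S_1\cap\dots\cap S_4$. The columns outside $I$ occur with degree at most two and can be replaced with Gaussian columns. By Schur complementation, the term is $V(\Om_{:,I})^4$ times a function of the inner products of these columns after projection onto $\operatorname{range}(\Om_{:,I})^\perp$. When $V(\Om_{:,I})\neq0$, the conditional mean of this function does not depend on $\Om_{:,I}$. The mean of the term is therefore $\eta_{|I|}$ times its mean for $\bG$, where
\[
\eta_l=\E V(\Om\bE_l)^4/\gamma_l .
\]
For $\bG$, the means of the terms with $|I|=n-z$ add up to a function of $\bU$ that is invariant under signed permutations. By Lemma \ref{lem:invariants}, it equals $\kappa_zp_z(\bU)$ for a constant $\kappa_z$. Since $\sum_z\kappa_zp_z=\gamma_n=\gamma_n\sum_zp_z$ and the $p_z$ are linearly independent, every $\kappa_z$ equals $\gamma_n$. We obtain the exact formula
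\begin{equation}\label{eq:mixture}
\E V(\Om\bU)^4=\gamma_n\,\E_{\bU}\,\eta_{n-Z}.
\end{equation}

It remains to compute $\eta_l$. The nonzero fourth moments of a column $\omega$ of $\Om$ are $\E\omega_a^4=1/(sd)$ and $\E\omega_a^2\omega_b^2=(s-1)/(sd(d-1))$ for $a\ne b$. These are also the fourth moments of a vector that is a random coordinate vector with probability $\tau$, and is uniform on the unit sphere otherwise. Since $V^4$ is a homogeneous quartic in each column, we may use such columns instead. For $j$ coordinate vectors and $l-j$ spherical vectors, the mean of $V^4$ is
\[
\frac{(d)_j}{d^j}\prod_{i=j}^{l-1}\frac{(d-i)(d+2-i)}{d(d+2)}=\gamma_l\Big(\frac d{d+2}\Big)^lb_j,
\qquad b_j=\frac{(d+2)^j}{(d+2)_j}.
\]
Hence $\eta_l=(d/(d+2))^la_l$, where $a_l=\E\,b_{J_l}$ and $J_l$ is binomial with parameters $l$ and $\tau$.

From $b_j\ge\exp\big(j(j-1)/(2(d+2))\big)$ and Jensen's inequality, we get
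\[
\log a_n\ge\frac{n(n-1)\tau^2}{2(d+2)} .
\]
For an upper bound, note that $a_l$ is nondecreasing, that $a_0=a_1=1$, and that $b_{j+1}-b_j=jb_{j+1}/(d+2)$. For $1\le l<n$,
\begin{align*}
a_{l+1}-a_l&=\frac{\tau}{d+2}\,\E[J_l\,b_{J_l+1}]=\frac{l\tau^2}{d+2}\,\E\,b_{J_{l-1}+2}\\
&=\frac l{d+2}\big(a_{l+1}-2(1-\tau)a_l+(1-\tau)^2a_{l-1}\big)\le\frac l{d+2}\big(a_{l+1}-a_l+\tau^2a_l\big).
\end{align*}
Thus $a_{l+1}\le a_l\big(1+l\tau^2/(d+2-l)\big)$, and $\log a_n\le n(n-1)\tau^2/(2(d-n+1))$.

Finally, $\gamma_n$ divided by the squared bias is $\prod_{i<n}(1+2/(d-i))$, which lies between $(1+2/d)^n$ and $\exp(2n/(d-n+1))$. The upper bound on $v$ follows from \eqref{eq:mixture} and $\eta_l\le a_n$. The lower bound follows by taking $\bU=\bE_n$, for which $Z=0$.
\end{proof}

\section{Conclusions}
With one random permutation added to the SRHT, the loss of volume under sketching becomes a known constant, and the remaining fluctuation is asymptotically as small as for any oblivious sketch. The number of rows needed drops from at least order $n^{3/2}$ to order $n$. The proof rests on the fact that, after a random signed permutation, every orthogonal transform acts diagonally on the law of the overlap of two volume samples.

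The results have some limits. Theorem \ref{th:main} does not cover $n\le d\le14\mu n$. It controls only the variance, so very small failure probabilities are obtained by repetition, and it makes no claim about a subset chosen by maximizing the volume of the sketch. The lower bound for sparse sign embeddings concerns the variance only. Exponential tail bounds for a single sketch, and the behavior in finite precision, are left open.

\end{document}
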